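\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}

\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\C}{\mathrm{C}}
\newcommand{\cnd}{\mskip 1mu | \mskip 1mu}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Main Result}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Threshold for the Cores of\\ Information-Distance Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $S$ consist of at least $2^{m-d}$ strings at pairwise information distance at most $m$, where $1\le d\le m$. Romashchenko showed that some string $z$ satisfies $\C(z\cnd x)=O(d+\log m)$ and $\C(x\cnd z)\le m+O(d+\log m)$ for all $x\in S$. We obtain the bounds $2d+O(\log m)$ and $m+d+O(\log m)$, and, with a different $z$, the bounds $O(\sqrt{md})$ and $m+O(1)$. For $\log m\ll d\ll m/\log m$ these results lie on the two sides of a threshold: for every fixed $\alpha<1$, the requirement $\C(x\cnd z)\le m+\alpha d$ forces $\max_x\C(z\cnd x)=\Omega(\sqrt{md/\log m})$ for some sets $S$. In the same range the coefficient $2$ cannot be lowered to $1$. Its optimal value remains open.
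\end{abstract}

\section{Introduction}

The \emph{information distance} of Bennett et al.~\cite{bennett} counts the bits needed to pass from either of two strings to the other. Its compression-based approximations are used to group real data into clusters~\cite{cv}, and one expects the members of such a cluster to have something in common. This expectation needs a proof, since G\'acs and K\"orner~\cite{gk} showed that mutual information cannot always be represented by a string.

Romashchenko supplied the proof in~\cite{rom22}, developing his earlier work~\cite{rom03}. Suppose that $S$ has at least $2^{m-d}$ elements and diameter at most $m$. Theorem~1 of~\cite{rom22} gives a \emph{core} $z$ that can be obtained from each element of $S$ with $O(d+\log m)$ bits, while each element can be obtained from $z$ with $m+O(d+\log m)$ bits. We call these two quantities the \emph{cost} of the core and the \emph{petal size}. The constants are left unspecified in~\cite{rom22}. Tracing them through the proof gives, with logarithmic precision, cost $3d$ and petal size $m+2d$; the latter becomes $m+d$ if the auxiliary clusters in that proof are trimmed to exactly $2^{m-d}$ elements.

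The closest further result known to us is due to Epstein~\cite[Theorem~3]{epstein}. By random sampling he finds a core inside $S$ whose cost is, up to logarithmic terms, $2d$ plus the mutual information between $S$ and the halting sequence. As he observes, the last term can be about $m$ even for very dense clusters.

In this paper we reach cost $2d+O(\log m)$ and petal size $m+d+O(\log m)$ for all clusters, with no term involving the halting sequence or the lengths of the strings. We then remove $d$ from the petal size altogether, at cost $O(\sqrt{md})$ for $d\ge1$. For $\log m\ll d\ll m/\log m$ we show that the jump between these two costs is real, and that it takes place at petal size $m+(1+o(1))d$. In this range we determine the worst-case cost up to a factor less than $2$ above the threshold, and up to a factor $O(\sqrt{\log m})$ for petal sizes $m+\alpha d$ with fixed $0<\alpha<1$.

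Our main new tool is a deterministic procedure that thins out an enumerable family of sets almost as well as random sampling does (Lemma~\ref{lem:thin}). Several other ingredients are borrowed. The passage from a large part of a cluster to the whole cluster is the path-counting argument of~\cite[Lemmas~1 and~2]{rom22}. Cutting an enumeration into blocks is standard in algorithmic statistics~\cite{vs} and in data structures~\cite{bs}. Lemma~\ref{lem:cover} is a variant of dependent random choice~\cite{fs}. Graphs built from concentration on the sphere go back to Bollob\'as and Erd\H{o}s~\cite{be}; see also~\cite[Section~4]{fs}.

\paragraph{Notation and standard facts}
We write $\C(x\cnd y)$ for plain conditional Kolmogorov complexity (see~\cite{suv}) and $\#S$ for the cardinality of $S$. Logarithms are binary. The parameters $m\ge2$ and $d$ are integers, and $f\ll g$ means $f=o(g)$ as $m\to\infty$. Constants in $O(\cdot)$ depend only on the choice of the optimal programming language.

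For each $y$ and each integer $a\ge0$, fewer than $2^{a+1}$ strings $x$ satisfy $\C(x\cnd y)\le a$. Conversely, if a fixed algorithm on input $y$ enumerates at most $2^a$ strings, then each of them has $\C(x\cnd y)\le a+O(1)$. If the algorithm also needs $m$ and $d\le m$, the error term becomes $O(\log m)$. We use the Chernoff and Hoeffding bounds in their usual forms.

\section{Cores and petals of a cluster}\label{s:upper}

Put $\dist(x,y)=\max\{\C(x\cnd y),\C(y\cnd x)\}$. When $m$ is fixed, we call $x$ and $y$ \emph{neighbors} if $\dist(x,y)\le m$. This relation is symmetric and enumerable given $m$, and every string has fewer than $2^{m+1}$ neighbors.

\begin{definition}[\cite{rom22}, where it is attributed to A.~Shen]
An \emph{$(m,\ell)$-cluster} is a set $S$ of at least $2^\ell$ strings such that $\dist(x,x')\le m$ for all $x,x'\in S$.
\end{definition}

The \emph{daisies} of~\cite{rom22} have a single imprecision parameter. We need to follow the two directions separately.

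\begin{definition}
A string $z$ is an \emph{$(a,b)$-core} of $S$ if
\[
\C(x\cnd z)\le a\quad\text{and}\quad \C(z\cnd x)\le b\qquad\text{for all }x\in S.
\]
We refer to $a$ as the \emph{petal size} and to $b$ as the \emph{cost}.
\end{definition}

How does the cost depend on the petal size that we ask for? One might expect that saving $d/2$ bits in the petals adds $O(d)$ bits to the cost. It can add much more.

\begin{theorem*}[informal version]
Consider $(m,m-d)$-clusters with $\log m\ll d\ll m/\log m$. For petals of size about $m+d$ or larger, the worst-case cost of a core is of order $d$, and it is at most about $2d$. For petals of size $m+\alpha d$ with fixed $0<\alpha<1$, it is of order $\sqrt{md}$, up to a factor $\sqrt{\log m}$.
\end{theorem*}

The formal version consists of two upper bounds, proved in this section, and two lower bounds, proved in Section~\ref{s:lower}.

\begin{theorem}[a core of cost $2d$]\label{th:main}
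Let $0\le d\le m$. For every $(m,m-d)$-cluster $S$ there is a string $z$ such that
\[
\C(z\cnd x)\le 2d+O(\log m)\quad\text{and}\quad \C(x\cnd z)\le m+d+\log(d+2)+O(1)
\]
for all $x\in S$. Moreover, for the same $z$, at least $\#S/(6d+12)$ elements $x\in S$ satisfy
\[
\C(z\cnd x)\le d+O(\log m)\quad\text{and}\quad \C(x\cnd z)\le m+O(1).
\]
\end{theorem}

\begin{proof}
If we marked strings at random with probability about $2^{d-m}$, a given cluster would probably contain a marked string, and a given string would have about $2^d$ marked neighbors. However, once a computable marking is fixed, a cluster may avoid it. The following lemma takes the place of the random choice.

\begin{lemma}[Thinning an enumerable family]\label{lem:thin}
Let $n,r,q,\Delta$ be positive integers with $\Delta\le2^n$. Let $P_1,P_2,\dots$ be a finite or infinite sequence of sets of strings, possibly with repetitions, such that $\#P_i\le 2^n$ and each string lies in $P_i$ for at most $\Delta$ indices $i$. There is an algorithm that, given the four parameters, reads the sets one by one and answers each $P_i$ with a possibly empty subset $Z_i\subseteq P_i$, so that the following holds.
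\begin{enumerate}
\item[(a)] Each string lies in $Z_i$ for at most $O(n^5r^7)\cdot\Delta/q$ indices $i$.
\item[(b)] If $S$ is any nonempty finite set and $\#(P_i\cap S)\ge\#S/r$ for at least $q$ indices $i$, then $\#(Z_i\cap S)\ge\#S/(3r)$ for some $i$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
\emph{Tests.} For a string $y$, let $\Lambda(y)$ list, without repetitions and in order of appearance, the elements of the sets $P_i$ that contain $y$. It has at most $4^n$ members, and $x\in\Lambda(y)$ if and only if $y\in\Lambda(x)$.

Let $k=5r^2(n+2)$. A \emph{test} is a tuple $\tau=(y;a_1,\dots,a_k)$, where $y$ is a string and $a_j\in\{0,1,\dots,4^n\}$. Its $j$th \emph{entry} is the member of $\Lambda(y)$ in position $a_j$. The entry is undefined if $a_j=0$ or if that position is never filled. Each string is an entry of at most
\[
T=4^n(4^n+1)^k
\]
tests. In round $i$, that is, while $P_i$ is being processed, we say that a set $Z\subseteq P_i$ \emph{catches} $\tau$ if $y\in P_i$ and the $j$th entry of $\tau$ lies in $Z$ for at least $2k/(3r)$ values of $j$. The finitely many tests caught by $Z$ can be computed in round $i$, because all elements of $P_i$ are by then on the list $\Lambda(y)$ for every $y\in P_i$.

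Put $R=\lfloor\log T\rfloor+1=O(nk)$ and $s=\lfloor q/(rkR)\rfloor$. If $s=0$, then $\Delta\le rkR\Delta/q$, and we may take $Z_i=P_i$. Assume from now on that $s\ge1$.

\emph{The algorithm.} Initially all tests are \emph{alive}. For each test $\tau$ and each string $x$ among its entries we keep a counter $c(\tau,x)$, starting at $0$. The \emph{level} of $\tau$ at $x$ is $\lfloor c(\tau,x)/s\rfloor$. Set
\[
u_\ell=\frac{sT}{2^{\ell+1}\Delta},\qquad \ell=0,1,\dots
\]
For $x\in Z$, let $\mathcal T(x,Z)$ consist of the living tests that are caught by $Z$ and have $x$ as an entry. Call $x$ \emph{removable} if, for every $\ell$, at most $u_\ell$ tests in $\mathcal T(x,Z)$ have level $\ell$ at $x$.

Round $i$ starts with $Z=P_i$. While $Z$ has a removable element, we take the first such element $x$, add $1$ to $c(\tau,x)$ for every $\tau\in\mathcal T(x,Z)$, and delete $x$ from $Z$. When no removable element is left, we output $Z_i=Z$ and \emph{kill} all tests caught by $Z_i$.

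\emph{Counting levels.} For every string $x$ and every $\ell\ge0$,
\begin{equation}\label{eq:levels}
\text{at most $T/2^\ell$ tests ever reach level $\ell$ at $x$.}
\end{equation}
For $\ell=0$ this follows from the choice of $T$. Next, $x$ is deleted at most $\Delta$ times in total, and each deletion increases at most $u_\ell$ counters $c(\tau,x)$ of level $\ell$. A test needs $s$ such increases to reach level $\ell+1$. So at most $\Delta u_\ell/s=T/2^{\ell+1}$ tests do so, which proves~\eqref{eq:levels}. Since $T<2^R$, all levels stay below $R$, and all counters stay below $Rs$.

\emph{Proof of (a).} If $x\in Z_i$, then $x$ is not removable at the end of round $i$. Hence, for some $\ell<R$, this round kills more than $u_\ell$ living tests that have level $\ell$ at $x$. By~\eqref{eq:levels}, for a given $\ell$ this happens at most $T/(2^\ell u_\ell)=2\Delta/s$ times. The number of indices $i$ with $x\in Z_i$ is therefore at most
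\[
2R\Delta/s\le 4rkR^2\Delta/q=O(n^5r^7)\cdot\Delta/q.
\]

\emph{Proof of (b).} First, a test that is caught by $P_i$ in at least $q/r$ rounds $i$ is eventually killed. Otherwise, in each of these rounds it ceases to be caught at the deletion of one of its entries, and that deletion increases one of its counters. But it has at most $k$ counters, and their sum stays below $kRs\le q/r$.

Now let $S$ be as in (b). By averaging, some $y\in S$ lies in at least $q/r$ of the sets $P_i$ with $\#(P_i\cap S)\ge\#S/r$. Draw $x_1,\dots,x_k$ uniformly and independently from $S$. Consider the at most $2\Delta$ sets $P_i$ and $Z_i$ with indices $i$ such that $y\in P_i$. For each of them, compare the fraction of the sample that it contains with the fraction of $S$ that it contains. By Hoeffding's inequality, the probability that some difference exceeds $1/(3r)$ is at most
\[
4\Delta e^{-2k/(9r^2)}\le 2^{n+2}e^{-(n+2)}<1.
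\]
Fix a sample for which this does not happen. Let $a_j$ be the position of $x_j$ in $\Lambda(y)$. If $x_j$ never appears there, it lies in none of the sets under consideration, and we put $a_j=0$.

The test $(y;a_1,\dots,a_k)$ is caught by $P_i$ in at least $q/r$ rounds, so it is killed by some $Z_i$ with $y\in P_i$. This $Z_i$ contains a fraction at least $2/(3r)$ of the sample, and thus a fraction at least $1/(3r)$ of $S$.
\end{proof}

The sets of neighbors cannot be fed to this algorithm directly, since we never know when such a set is complete. We cut them into blocks. Enumerate, for all strings $v$ in parallel, the list of neighbors of $v$ without repetitions. Whenever the positions $a2^j+1,\dots,(a+1)2^j$ of a list have been filled, for integers $a,j\ge0$, issue the strings in these positions as the next set $P_i$. Each block has at most $2^m$ elements. A string occurs in fewer than $2^{m+1}$ lists, and in at most $m+1$ blocks of each. We apply Lemma~\ref{lem:thin} with
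\[
\Delta=(m+1)2^{m+1},\qquad n=2m+1,\qquad r=2d+4,\qquad q=2^{m-d}.
\]
The sets $Z_i$ are computable from $m,d,i$, and each string lies in at most $2^dm^{O(1)}$ of them.

For $v\in S$, the final list of neighbors of $v$ contains $S$. The binary expansion of its length splits it into issued blocks of distinct sizes. The blocks of size at most $2^{m-d-2}$ together have fewer than $2^{m-d-1}\le\#S/2$ elements. There are at most $d+2$ other blocks, so one of them contains at least $\#S/r$ elements of $S$. There are at least $q$ choices of $v$. Hence some $Z_i$ contains at least $\#S/(6d+12)$ elements of $S$. Let $z=\langle m,d,i\rangle$. Every $x\in Z_i$ satisfies $\C(z\cnd x)\le d+O(\log m)$ and $\C(x\cnd z)\le m+O(1)$, which is the second assertion of the theorem.

To reach the rest of $S$, put $g=2^{m-d}/(6d+12)$, and let $U_j$ be the set of strings that have at least $g$ neighbors in $Z_j$. The relation $x\in U_j$ is enumerable given $m$ and $d$, and $S\subseteq U_i$. Counting pairs of neighbors, we get
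\begin{equation}\label{eq:U}
\#U_i\le 2^m\cdot2^{m+1}/g=(12d+24)\,2^{m+d}.
\end{equation}
For a fixed $x$, there are at most $2^{m+1}\cdot2^dm^{O(1)}$ pairs $(y,j)$ such that $y$ is a neighbor of $x$ and $y\in Z_j$. Each $j$ with $x\in U_j$ accounts for at least $g$ of them, so $x$ lies in at most $2^{2d}m^{O(1)}$ sets $U_j$. Together with~\eqref{eq:U}, this proves the first assertion.
\end{proof}

We now ask for petals of size $m+O(1)$. No smaller bound can hold for all clusters, since the strings of length $m-O(1)$ form a cluster of diameter at most $m$.

\begin{theorem}[a core with the smallest petals]\label{th:small}
Let $1\le d\le m$. For every $(m,m-d)$-cluster $S$ there is a string $z'$ such that
\[
\C(z'\cnd x)=O(\sqrt{md})\quad\text{and}\quad\C(x\cnd z')\le m+O(1)
\]
for all $x\in S$.
\end{theorem}

\begin{proof}
Put
\[
t=\lceil\sqrt{md}\,\rceil,\qquad \eps=2^{-t-4},\qquad u=m+2d+5,\qquad I=\{1,\dots,2^u\}.
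\]
Note that $d\le t\le m$ and $\log m=O(t)$. We first treat a finite relation $E\subseteq I\times I$ that is known completely. Say that $x$ \emph{misses} $y$ if $(x,y)\notin E$. For $V\subseteq I$, let $X_\eps(V)$ be the set of all $x\in I$ that miss at most $\eps\#V$ elements of $V$.

\begin{lemma}[Covering approximate common neighborhoods]\label{lem:cover}
Assume that for every $y$ at most $2^{m+1}$ elements $x$ satisfy $(x,y)\in E$. Then there is a family of $2^{O(t)}$ subsets of $I$, each of size at most $2^{m+2}$, such that every set $X_\eps(V)$ with $\#V\ge2^{m-d}$ is contained in a member of the family.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
We begin by reducing the number of sets to be covered. Let $k=3u/\eps$. For $w\in I^k$, let $X(w)$ consist of the elements that miss at most $2\eps k$ terms of $w$. Take $w$ uniformly in $V^k$. By the Chernoff bounds, an element of $X_\eps(V)$ falls outside $X(w)$ with probability at most $e^{-\eps k/3}=e^{-u}$, and an element outside $X_{4\eps}(V)$ falls inside $X(w)$ with probability at most $e^{-\eps k/2}\le e^{-u}$. As $2^ue^{-u}<1$, some $w$ satisfies
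\[
X_\eps(V)\subseteq X(w)\subseteq X_{4\eps}(V).
\]
It therefore suffices to cover at most $2^{uk}$ sets $X$, each contained in $X_{4\eps}(V)$ for some $V$ with $\#V\ge2^{m-d}$.

Let $j=\lceil(2u+2)/t\rceil=O(m/t)$. For $v\in I^j$, let $F(v)$ consist of the elements that miss at most $j/2$ terms of $v$. Then $\#F(v)\le j2^{m+1}/(j/2)=2^{m+2}$. Fix $X$ and $V$ as above. If $v$ is uniform in $V^j$, a given $x\in X$ lies outside $F(v)$ with probability at most
\[
2^j(4\eps)^{j/2}=2^{-tj/2}\le2^{-u-1},
\]
so $X\subseteq F(v)$ with probability at least $1/2$. If $v$ is uniform in $I^j$, this inclusion thus has probability at least
\[
p=\tfrac12\,2^{-(3d+5)j}\ge2^{-O(t)}.
\]
Take $\lceil uk/p\rceil\le2^{O(t)}$ independent tuples $v$. They leave some $X$ uncovered with probability at most $2^{uk}e^{-uk}<1$.
\end{proof}

Take $z$ and $U=U_i\supseteq S$ from the proof of Theorem~\ref{th:main}. By~\eqref{eq:U} we have $\#U\le2^u$. Given $z$, we enumerate $U$ and identify its elements with their ordinal numbers in $I$. We also enumerate, without repetitions, the ordered pairs of neighbors in $U$; there are at most $2^{u+m+1}$ of them. Cut this second enumeration into consecutive portions of $\lceil\eps2^{2m-d}\rceil$ pairs. Let $N$ be the number of portions that are ever completed, and let $E$ be their union. Then $N\le2^{O(t)}$, the relation $E$ is computable from $z$ and $N$, and fewer than $\eps2^{2m-d}$ enumerated pairs lie outside $E$.

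Call $x\in U$ \emph{late} if it is the first component of more than $\eps2^{m-d}$ enumerated pairs outside $E$. There are fewer than $2^m$ late elements, and they are enumerable given $z$ and $N$. An element of $S$ is a neighbor of all elements of $S$, so it is either late or belongs to $X_\eps(S)$.

Find by exhaustive search the first family of minimal cardinality that satisfies Lemma~\ref{lem:cover} for $E$. Let $f$ be the index of a member that contains $X_\eps(S)$, and put $z'=\langle z,N,f\rangle$. For $x\in S$ we have $\C(z'\cnd x)\le\C(z\cnd x)+O(t)=O(t)$. Given $z'$, we can enumerate the late strings and the strings whose numbers lie in the $f$th member. These are at most $2^m+2^{m+2}$ strings, and they include all of $S$. Hence $\C(x\cnd z')\le m+O(1)$.
\end{proof}

\section{Clusters and concentration of measure}\label{s:lower}

Theorem~\ref{th:main} gives petal size about $m$ and cost about $d$ on a sizable part of a cluster. We now show that for the whole cluster the first of these values can require a much higher cost, and the second can be impossible. We start with the petals.

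\begin{theorem}[smaller petals are expensive]\label{th:sphere}
There is a constant $c$ with the following property. Let $m\ge2$ and $1\le d\le b$ be integers, and assume that
\[
\lambda:=c\left(b\sqrt{\frac{d\log m}{m}}+\log m\right)\le d.
\]
Then some $(m,m-d)$-cluster has no $(m+d-\lambda,\,b)$-core.
\end{theorem}

Let $\log m\ll d\ll m/\log m$. If $b=O(d)$, then $\lambda=o(d)$. So the coefficient of $d$ in the petal size of Theorem~\ref{th:main} is optimal among all cores of cost $O(d+\log m)$. If also $d\le m^{1/3}$, then $\lambda=O(\log m)$, and that petal size is optimal up to an additive $O(\log m)$. Finally, for a fixed $\alpha\in[0,1)$ and large $m$ we may take
\[
b=\left\lfloor\frac{1-\alpha}{2c}\sqrt{\frac{md}{\log m}}\right\rfloor,
\]
which gives $b\ge d$ and $\lambda\le(1-\alpha)d$. Thus petal size $m+\alpha d$ requires cost $\Omega(\sqrt{md/\log m})$, with a constant depending on $\alpha$. In particular, the cost in Theorem~\ref{th:small} is optimal in this range up to a factor $O(\sqrt{\log m})$.

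\begin{proof}
We first pass from strings to finite undirected graphs in the usual way. Every vertex is regarded as adjacent to itself. For nonnegative integers $\ell,a,b$, call a graph \emph{$(\ell,a,b)$-hard} if the following holds: whenever $\mathcal F$ is a family of vertex sets of size less than $2^{a+1}$, and every vertex lies in fewer than $2^{b+1}$ of them, some clique with at least $2^\ell$ vertices is contained in no member of $\mathcal F$.

\begin{lemma}[From graphs to clusters]\label{lem:transfer}
There is an integer constant $h\ge0$ such that, if some $(\ell,a,b)$-hard graph has all degrees at most $2^{m-h}$, then some $(m,\ell)$-cluster has no $(a,b)$-core.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Hardness is decidable, so the first such graph can be computed from $m,\ell,a,b$. Name its $i$th vertex by the string $\langle m,\ell,a,b,i\rangle$. From a vertex one can compute the list of vertices adjacent to it. Adjacent vertices are therefore at distance at most $m-h+O(1)$, which is at most $m$ for a suitable $h$. For each string $z$, let $F_z$ consist of the vertices $x$ with $\C(x\cnd z)\le a$ and $\C(z\cnd x)\le b$. These sets obey the two restrictions on $\mathcal F$. A clique of size at least $2^\ell$ that lies in no $F_z$ is the required cluster.
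\end{proof}

Let $\mu$ be the uniform probability measure on the unit sphere in $\mathbb R^n$, where $n\ge3$. Let $\psi(\theta)$ be the measure of a cap $\{v: v\cdot u\ge\theta\}$, where $u$ is a unit vector. We need three standard facts.
\begin{enumerate}
\item[(S1)] If $\mu(A)\ge1/2$, then the points with no point of $A$ within Euclidean distance $\delta$ have measure at most $2e^{-n\delta^2/4}$; see~\cite[Section~14.1]{mat}.
\item[(S2)] $\psi(\theta)\le e^{-n\theta^2/2}$ for $0\le\theta<1$; see~\cite[Lemma~2.2]{ball}.
\item[(S3)] $\psi(\theta)\ge\frac1{2n}e^{-n(\theta^2+\theta^4)/2}$ for $0\le\theta\le1/\sqrt2$.
\end{enumerate}
For (S3), note that $v\cdot u$ has density $c_n(1-s^2)^{(n-3)/2}$ with $c_n\ge1/2$. Multiplying by $s$ and integrating over $[\theta,1]$ gives $\psi(\theta)\ge(1-\theta^2)^{(n-1)/2}/(2n)$, and $\ln(1-\theta^2)\ge-\theta^2-\theta^4$ in the given range.

\emph{Parameters.} We take $c$ sufficiently large; the constants hidden in $O(\cdot)$ below do not depend on $c$. The assumption $\lambda\le d\le b$ implies
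\[
c\log m\le d\le b\le\frac{m}{c^2\log m}.
\]
Put $n=\lfloor m/(4\log m)\rfloor$. Then $m,n,d$ are large, and $d/n\le b/n\le8/c^2$ is small. Define $\theta>0$, $\delta$ and $\theta'$ by
\[
\psi(\theta)=2^{-d+h+3},\qquad\delta=4\sqrt{b/n},\qquad\theta'=\theta-\delta^2-2/m.
\]
By (S2), $\theta^2\le2d/n$, so both $\theta$ and $\delta$ are small. We have
\[
\psi(\theta')\le\exp\bigl(-n\theta^2/2+n\theta(\theta-\theta')\bigr).
\]
For $\theta'\ge0$ this follows from (S2), and for $\theta'<0$ the right-hand side exceeds $1$. Now use (S3), the bound $n(\theta-\theta')\le17b$, and the bound $n\theta^4\le4d^2/n\le4b\sqrt{d/n}$. We obtain
\begin{equation}\label{eq:cap}
\psi(\theta')\le2n\,\psi(\theta)\,e^{n\theta^4/2+17b\theta}\le2^{-d+O(b\sqrt{d/n}+\log m)}.
\end{equation}
Let
\[
L_Y=2^{m-h-2},\qquad L_X=L_Y/\psi(\theta'),\qquad a=\lfloor m+d-\lambda\rfloor.
\]
For large $c$, inequality~\eqref{eq:cap} gives $2^{a+1}\le L_X/2$.

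\emph{The graph.} Partition the sphere into measurable cells of diameter at most $1/m$, using the Voronoi cells of a maximal $1/(2m)$-separated set. By the volume bound there are at most $(4m+1)^n\le2^{m/2}$ cells. The vertex set is a disjoint union $X\cup Y$. Each cell $K$ has $\lfloor L_X\mu(K)\rfloor+1$ copies in $X$ and $\lfloor L_Y\mu(K)\rfloor+1$ copies in $Y$. Two vertices are adjacent if both lie in $Y$, or if their cells contain points, one in each, with inner product at least $\theta-\delta^2$.

We have $\#Y\le L_Y+2^{m/2}\le2^{m-h-1}$. The cells of all vertices of $X$ adjacent to a given vertex lie in one cap of measure $\psi(\theta')$, so there are at most $L_X\psi(\theta')+2^{m/2}\le2^{m-h-1}$ such vertices. All degrees are thus at most $2^{m-h}$.

\emph{The graph is $(m-d,a,b)$-hard.} Let $\mathcal F$ be a family as in the definition, and let $\mathcal F'$ consist of its members that contain at least $2^{m-d}$ vertices of $Y$. Then
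\[
\#\mathcal F'\le\#Y\cdot2^{b+1}/2^{m-d}\le2^{b+d}\le4^b.
\]
For $F\in\mathcal F'$, the cells all of whose copies in $X$ belong to $F$ have total measure at most $\#F/L_X\le1/2$. Apply (S1) to the union of the other cells. Since $4^b\cdot2e^{-4b}<1$, there is a point $u$ on the sphere with the following property: for every $F\in\mathcal F'$, some point $u_F$ within distance $\delta$ of $u$ lies in a cell that has a copy $x_F\in X\setminus F$.

Let $B$ be the set of points $v$ on the sphere such that $v\cdot u\ge\theta$ and $v\cdot(u-u_F)\le\delta^2$ for all $F\in\mathcal F'$. By (S2),
\[
\mu(B)\ge\psi(\theta)-4^b\psi(\delta)\ge2^{-d+h+3}-4^be^{-8b}\ge2^{-d+h+2}.
\]
Hence the cells that meet $B$ have at least $L_Y\mu(B)\ge2^{m-d}$ copies in $Y$. These copies and the vertices $x_F$ form a clique. Indeed, $v\cdot u_F\ge\theta-\delta^2$ for $v\in B$, and any two of the points $u_F$ have inner product at least $1-2\delta^2\ge\theta-\delta^2$. A member $F\in\mathcal F$ containing this clique would belong to $\mathcal F'$ and would contain $x_F$, which is impossible. Lemma~\ref{lem:transfer} completes the proof.
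\end{proof}

The second lower bound concerns the cost. It holds however large the prescribed petal size is.

\begin{theorem}[cost $d$ is not enough]\label{th:cost}
There are constants $\gamma>0$ and $d_0$ such that, for all integers $d\ge d_0$, $m\ge3d$ and $a\ge0$, some $(m,m-d)$-cluster has no $(a,(1+\gamma)d)$-core.
\end{theorem}

\begin{proof}
We make no attempt to optimize $\gamma$. Let $h$ be the constant of Lemma~\ref{lem:transfer}, and put
\[
Q=2^{600},\qquad k=Qs,\qquad t=36s,\qquad\rho=2^{-520s},
\]
where $s$ is the largest integer for which
\begin{equation}\label{eq:s}
600(k-t)+520s+h+1\le d.
\end{equation}
Let $b=600(k-t+s)-4$. Then $s=\Theta(d)$ and $b\ge d+80s-O(1)$. Hence $b\ge(1+\gamma)d$ for a suitable $\gamma>0$ and all large $d$. We will construct an $(m-d,a,b)$-hard graph with degrees at most $2^{m-h}$.

We need a discrete version of the argument on the sphere. Write $[Q]=\{1,\dots,Q\}$. A word in $[Q]^{k-t}$ and a word in $[Q]^k$ are compared in their first $k-t$ positions.

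\begin{lemma}[Escaping many sets at once]\label{lem:escape}
Let $A_1,\dots,A_N\subseteq[Q]^k$ have density at most $1/2$ each, where $N\le Q^{9s}$. Then there are words $J_i\in[Q]^k\setminus A_i$ such that a fraction at least $\rho$ of the words $\omega\in[Q]^{k-t}$ agree with each $J_i$ in at least $t$ positions.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:escape}]
If a subset of $[Q]^k$ has density at least $1/2$, the words at Hamming distance more than $r$ from it have density at most $2e^{-r^2/k}$; see~\cite[Proposition~2.1.1]{tal}. For $r=2^{400}s$ this is $2\exp(-2^{200}s)<Q^{-9s}$. So there are a word $J$ and words $J_i\notin A_i$, each differing from $J$ in at most $r$ positions.

A uniform $\omega$ agrees with $J$ in exactly $2t$ positions with probability
\[
\binom{k-t}{2t}Q^{-2t}\Bigl(1-\frac1Q\Bigr)^{k-3t}\ge\Bigl(\frac{k}{4tQ}\Bigr)^{2t}4^{-s}=144^{-72s}4^{-s}\ge2^{-519s}\ge2\rho.
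\]
If such an $\omega$ agrees with $J_i$ in fewer than $t$ positions, then it agrees with $J$ in at least $t$ of the positions where $J$ and $J_i$ differ. For a given $i$, the latter event has probability at most
\[
\binom rtQ^{-t}\le\Bigl(\frac{er}{tQ}\Bigr)^t\le2^{-200t}=Q^{-12s}.
\]
The union over all $i$ has probability at most $Q^{-3s}\le\rho$.
\end{proof}

\emph{Points and boxes.} Let $g=2^{a+1}Q^k$. Take a finite set $H$ with $Q$ partitions into \emph{lines} of $Q$ points each, such that the point--line incidence graph has no cycle of length at most $2g$. The \emph{color} of a line is the number of its partition. To obtain $H$, recall that the free product of $Q$ cyclic groups of order $Q$ is residually finite~\cite{gru}. Let $H$ be a finite quotient in which no nonempty reduced word with at most $g$ syllables becomes trivial, and let the lines be the left cosets of the images of the factors.

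Put $\Gamma=H^k$. A \emph{large box} in $\Gamma$ is a product of $k$ lines. A \emph{small box} is a product of $k-t$ lines followed by $t$ single points. The \emph{type} of a box is the word formed by the colors of its lines. The boxes of each type partition $\Gamma$. In particular, there are exactly $\#\Gamma$ large boxes and $\#\Gamma$ small boxes.

\begin{lemma}[A small set is spread over many boxes]\label{lem:spread}
Let $P\subseteq\Gamma$ and $\#P\le g$. For each $\sigma\in P$ one can select at least $3/4$ of the large boxes and at least $3/4$ of the small boxes through $\sigma$, so that no box is selected for more than $Q^{8s}$ points.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
For each coordinate $i$, the points of the $i$th projection of $P$ and the lines through them induce a forest in the incidence graph. Root each of its trees at a point. Every line in the forest has one parent point. Every point has at most one parent line and is the parent of all other lines through it.

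For a box through $\sigma$, call the coordinate $i$ \emph{exceptional} if the $i$th factor of the box is the parent line of $\sigma_i$. Select the box for $\sigma$ if at most $4s$ coordinates are exceptional. A random box of either kind through $\sigma$ has on average at most $k/Q=s$ exceptional coordinates, so Markov's inequality gives the fraction $3/4$.

Given a box selected for $\sigma$, we can recover $\sigma$ from a set of $4s$ coordinates that includes the exceptional ones, together with the values of $\sigma$ there. Indeed, in any other coordinate $\sigma_i$ is either the parent of the $i$th factor or its only point. The number of possibilities is at most $\binom k{4s}Q^{4s}\le(eQ/4)^{4s}Q^{4s}\le Q^{8s}$.
\end{proof}

\emph{The graph.} From $m\ge3d$ and~\eqref{eq:s} we get $2Q^{2k}\le2^{m-h-1}$. In particular, $L=2^{m-h-1}Q^{-2(k-t)}$ is a positive integer. Each large box is a vertex. Each small box gives one vertex called a \emph{marker} and $L$ vertices called \emph{fillers}. Two vertices are adjacent if their boxes intersect, with one extra requirement: for a large box and a filler to be adjacent, their types must also agree in at least $t$ positions.

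A vertex is adjacent to at most $2Q^{2k}$ large boxes and markers. A small box meets at most $Q^{2(k-t)}$ small boxes. A large box shares at least $Q^t$ points with the box of each adjacent filler, because intersecting lines of the same color coincide. So these fillers come from at most $Q^kQ^{k-t}/Q^t=Q^{2(k-t)}$ small boxes. All degrees are therefore at most $2Q^{2k}+LQ^{2(k-t)}\le2^{m-h}$.

\emph{The graph is $(m-d,a,b)$-hard.} Suppose that a family $\mathcal F$ as in the definition covers every clique of size at least $2^{m-d}$ by one of its members. For $F\in\mathcal F$, let $P_F$ be the set of points $\sigma\in\Gamma$ such that $F$ contains all markers through $\sigma$. Then $\#P_F\le Q^k\#F\le g$. We claim that each $\sigma\in\Gamma$ satisfies at least one of two conditions:
\begin{enumerate}
\item[(i)] $\sigma\in P_F$ for more than $Q^{9s}$ members $F$;
\item[(ii)] some $F$ with $\sigma\in P_F$ contains more than half of the large boxes through $\sigma$.
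\end{enumerate}
Suppose both fail. For each $F$ with $\sigma\in P_F$, let $A_F$ be the set of types of the large boxes through $\sigma$ that belong to $F$. Lemma~\ref{lem:escape} gives types $J_F\notin A_F$. Among the vertices whose boxes pass through $\sigma$, take all markers, the large boxes of the types $J_F$, and the fillers whose types agree with each $J_F$ in at least $t$ positions. They form a clique, and by~\eqref{eq:s} its size is at least $\rho LQ^{k-t}\ge2^{m-d}$. A member $F$ containing it has $\sigma\in P_F$, but then $F$ omits the box of type $J_F$. This contradiction proves the claim.

Apply Lemma~\ref{lem:spread} to every $P_F$. Count the triples $(\sigma,F,x)$ in which $\sigma\in P_F$, the vertex $x\in F$ is a marker or a large box, and the box of $x$ is selected for $\sigma$ as a point of $P_F$. A point $\sigma$ gives at least $\frac34Q^{9s}Q^{k-t}$ triples in case~(i) and at least $\frac14Q^k$ triples in case~(ii). In both cases it gives at least $\frac14Q^{k-t+9s}$. On the other hand, each of the $2\#\Gamma$ possible vertices $x$ occurs in fewer than $2^{b+1}Q^{8s}$ triples. Hence $Q^{k-t+s}<2^{b+4}$, contrary to the definition of $b$. So the graph is hard, and Lemma~\ref{lem:transfer} applies.
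\end{proof}

\section{Discussion}

For $\log m\ll d\ll m/\log m$, a cluster has two natural cores. One has cost $O(d)$ and petals of size about $m+d$. The other has petals of size $m+O(1)$ and cost $O(\sqrt{md})$. By Theorem~\ref{th:sphere}, in general no single string combines their advantages. This is relevant to the question, raised in~\cite{rom22}, of how clusters and daisies should be defined: the two inequalities in the definition of a daisy behave very differently, and it is useful to give each its own parameter.

Our lower bounds also complement Epstein's theorem~\cite{epstein}. A core chosen inside a cluster automatically has petal size $m$. For the clusters of Theorem~\ref{th:sphere}, no cheap string has this property, whether it belongs to the cluster or not.

Two gaps remain. The best coefficient of $d$ in the cost lies between $1+\gamma$ and $2$, and our value of $\gamma$ is tiny. Below the threshold, the upper and lower bounds differ by a factor $O(\sqrt{\log m})$, which enters our argument through the discretization of the sphere. We also do not know whether the fraction $1/(6d+12)$ in Theorem~\ref{th:main} can be replaced by a constant.

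Finally, the comparison with~\cite{rom22} concerns $d\gg\log m$. For $d=O(\log m)$ the polynomial factor in Lemma~\ref{lem:thin} absorbs the gain in cost. Theorem~$1'$ of~\cite{rom22} avoids the logarithmic terms by adding $m$ to the conditions, and it would be interesting to know whether the coefficient $2$ can be reached in that form.

\end{document}
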